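# A REWEIGHTED PROXIMAL BLOCK COORDINATE HOMOTOPY METHOD WITH OPTIMAL COMPLEXITY FOR SPARSE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subproblems with at most $q\ge2$ variables are needed to solve an $l_1$-regularized least squares problem with $n$ variables to KKT precision $\tau$. Let $L$ bound the squared column norms, and let $\kappa=L\min\{(f(0)-f^*)/\tau^2,\|x^*\|_1/\tau\}$. We present a randomized proximal block coordinate method which, started at zero and with exact subproblem solutions, needs $O(\kappa/q+\kappa^{1/3}\log^{2/3}n)$ subproblems in expectation. No incoherence or strong convexity is assumed. This improves the $O(\tau^{-2})$ bound of Wang, Wei, Yu, and Xu. For $q\le\kappa$ and $\log^2n\le\kappa\le n^{1/6}$, we determine the worst-case complexity of methods that see only gradients and selected columns, up to absolute constants: it is $\Theta(\kappa/q+\kappa^{1/3}(\log n/\log\kappa)^{2/3})$. In the same range, deterministic methods of this kind need $\Omega(\kappa)$ subproblems for every $q$. Under quadratic growth, the presented method also converges linearly at a rate independent of $\tau$.

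**Key words.** LASSO, decomposition method, homotopy method, multiplicative weights, iteration complexity

**AMS subject classifications.** 90C06, 90C25, 90C60

## 1. Introduction.

This paper is concerned with decomposition methods for the $l_1$-minimization problem

$$\min_{x\in\mathbb R^n}\ f(x):=h(x)+\lambda\|x\|_1,\qquad h(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $n\ge2$, and $\lambda>0$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero components, and $A_j$ for the $j$th column. A constant $L>0$ with $L\ge\max_j\|A_j\|^2$ is given. Logarithms are to base 2, $\Lambda=\log n$, and $O(\cdot)$ hides absolute constants only.

Let $f^*$ and $X^*$ be the optimal value and the solution set. All solutions have the same image $Ax^*$, and hence the same norm $R=\|x^*\|_1$. The Karush–Kuhn–Tucker (KKT) residual is

$$\operatorname{res}(x)=\max_j\operatorname{dist}\big(0,\ \nabla_jh(x)+\lambda\,\partial|x_j|\big).$$

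Following [20], $x$ is called $\tau$-precise if

$$|\nabla_jh(x)+\lambda\operatorname{sign}(x_j)|\le\tau\ \text{ for }|x_j|\ge\tau,\qquad |\nabla_jh(x)|\le\lambda+\tau\ \text{ for }|x_j|<\tau. \tag{1.2}$$

The condition $\operatorname{res}(x)\le\tau$ implies (1.2).

Wang, Wei, Yu, and Xu [20] proposed a proximal block coordinate (PBC) method for (1.1). Each iteration computes a gradient, selects at most $q$ components that violate the KKT conditions, and minimizes over them with a quadratic proximal term of weight $\delta$. Their main result [20, Theorem 2.3] gives a $\max\{\tau,\tau/(\tilde L+\delta)\}$-precise solution within

$$\frac{2f(x^0)(\tilde L+\delta)^2}{\delta\omega^2\tau^2q} \tag{1.3}$$

iterations. Here $\tilde L$ is the largest $\|A_B^TA_B\|$ over the selected blocks $B$, and $q^{-1/2}\le\omega\le1$. The bound is quadratic in $1/\tau$, and the accompanying linear rate has the form $1-\Theta(\tau^2)$. Moreover, a gain from large blocks is not guaranteed, since $\omega^2q$ may be $1$ and $\tilde L$ may be $qL$.

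For $q=1$, Karimireddy et al. [11] proved that greedy coordinate descent has objective error $O(LD^2/k)$ after $k$ steps, where $D$ is the $l_1$-diameter of the initial level set. They also obtained $O(L/\mu)$ steps per digit under $\mu$-strong convexity in the $l_1$-norm. Greedy block rules are analyzed in [17], and working set methods with progress guarantees in [10].

Faster rates are known when all components may change at once. For smooth convex functions in the $l_1$ geometry, accelerated methods make the gradient smaller than $\tau$ in about $(LR/\tau)^{1/2}$ steps, up to logarithmic factors [7, 19]. Recently, Ouyang [18], Martínez-Rubio et al. [15], and Loginov et al. [14] obtained objective error of order $k^{-3}$ on the $l_1$-ball, the latter two up to logarithmic factors. Their constant is $\|A^TA\|$, which can be $nL$. The $\tilde O(\varepsilon^{-2/3})$ bound of Karmarkar, O'Carroll, and Sidford [12] for $l_2$-$l_1$ games is stated in terms of column norms and corresponds to the same exponent for consistent systems. These cube-root results neither limit the block size nor address the KKT residual of (1.1).

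We count *steps*. A step solves one subproblem in at most $q$ variables, or rounds or moves at most $q$ components, and then computes at most one gradient. Define

$$\ell(\kappa)=1+\frac{\Lambda}{\log(2+\kappa/\Lambda)},\qquad N(\kappa)=\min\Big\{\kappa,\ \frac\kappa q+\kappa^{1/3}\ell(\kappa)^{2/3}\Big\}, \tag{1.4}$$

$$\kappa(\tau)=\min\Big\{\frac{L(f(0)-f^*)}{\tau^2},\ \frac{LR}{\tau}\Big\}. \tag{1.5}$$

For $q\ge2$ and exactly solved subproblems, we prove the following.

- Starting from zero, a point with $\operatorname{res}(x)\le\tau$ is found in $O(N(\kappa(\tau)))$ expected steps (Theorem 3.2). Since $\lambda R\le f(0)$, we have $\kappa(\tau)\le Lf(0)/(\tau\max\{\tau,\lambda\})$. Thus $\tau^{-2}$ in (1.3) is replaced by $\tau^{-1}/q+\tau^{-1/3}$, apart from the factor $\ell^{2/3}$. This factor is bounded when $n$ is polynomial in $\kappa$.
- Under quadratic growth with modulus $\mu$ in the $l_1$-norm, each further digit costs $O(L/(q\mu)+(L\Lambda^2/\mu)^{1/3})$ expected steps.
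- For $q\le\kappa$ and $\Lambda^2\le\kappa\le n^{1/6}$, the bound $N(\kappa)$ is optimal up to an absolute constant among methods that see only gradients and selected columns (Corollary 4.2). Deterministic methods of this kind, including PBC, need $\Omega(\kappa)$ steps in the worst case.

By the last statement, the selection rule of [20] has to be changed. Our method also replaces the quadratic proximal term by an $l_1$ term, and it rounds accepted points to a grid.

Several ingredients come from earlier work. Sampling a subproblem and reweighting the violated conditions is due to Clarkson [6], and Lemma 2.2 is a quantitative relative of the sampling lemma of Gärtner and Welzl [9]. We use the usual potential argument for multiplicative weights [2]. The balance between large violations and objective decrease resembles width reduction [5, 8]. Increasing the proximal weight to obtain a small residual is an $l_1$ form of accumulative regularization [1, 13], and continuation in $\lambda$ was analyzed by Xiao and Zhang [21]. The lower bound combines a chain construction [16] with a hidden random partition, as in lower bounds on adaptivity [3].

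The paper proceeds as follows. Section 2 presents the reweighted block iteration. Section 3 places it in a homotopy framework and proves the main theorem. Section 4 contains the lower bounds.

## 2. Proximal block coordinate minimization with reweighting.

Fix a mesh $\theta>0$, a center $c\in\theta\mathbb Z^n$, and $\sigma\ge0$. Put $\gamma=L\theta$ and

$$F(x)=f(x)+\sigma\|x-c\|_1=h(x)+\sum_j\psi_j(x_j),\qquad \psi_j(t)=\lambda|t|+\sigma|t-c_j|.$$

Each $\psi_j$ is affine between consecutive multiples of $\theta$. Since $\|Ad\|^2\le L\|d\|_1^2$,

$$h(y+d)\le h(y)+\nabla h(y)^Td+\tfrac L2\|d\|_1^2. \tag{2.1}$$

Given the current point $x$ and an index set $S$, let $Y(S)$ be the point obtained by replacing $x_S$ with a solution of

$$\min_y\ \tfrac12\|A_Sy-(b-A_{S^c}x_{S^c})\|^2+\lambda\|y\|_1+\sigma\|y-c_S\|_1. \tag{2.2}$$

Ties are broken by a fixed rule, and $Y(\emptyset)=x$. We use two measures of violation,

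$$s_j(y)=\operatorname{dist}\big(0,\nabla_jh(y)+\partial\psi_j(y_j)\big),$$

$$\Delta_j(y)=\max_{t\in\mathbb R}\big\{\psi_j(y_j)-\psi_j(y_j+t)-t\nabla_jh(y)-\tfrac L2t^2\big\}.$$

By (2.1), changing component $j$ alone can decrease $F$ by at least $\Delta_j(y)$. To *round* a point means to treat its components outside $\theta\mathbb Z$ one at a time, replacing each by the neighboring multiple of $\theta$ that gives the smaller value of $F$.

Progress is measured by

$$V_\sigma(c)=\max_u\{f(c)-f(u)-\sigma\|u-c\|_1\}.$$

Note that $V_0(c)=f(c)-f^*$, and that $V_\sigma(c)=0$ exactly when $\operatorname{res}(c)\le\sigma$. The following algorithm reduces this quantity by a factor of 8 in exchange for a small increase of $\sigma$.

> **Algorithm 1.** Reweighted PBC stage.
>
> **Inputs:** $\theta$, $c\in\theta\mathbb Z^n$, $\sigma\ge256\gamma$, $M\ge128\Lambda$. **Output:** $x$.
>
> Set
> $$\bar\ell=\ell(M)+\log\Big(2+\frac{\|c\|_0}M\Big),\quad r_0=\Big(\frac M{32\bar\ell}\Big)^{1/3},\quad r=\big\lfloor\min\{\sqrt{q/2},r_0\}\big\rfloor,$$
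> $$\Delta=\frac{r^2\gamma\theta}2,\qquad T=\Big\lceil r\Big(2+\frac\Lambda{\log(1+r)}+\log\Big(1+\frac{256\|c\|_0}M\Big)\Big)\Big\rceil.$$
> Start with $x=c$ and $w_j=1$ for all $j$. Let $w'_j=1$ if $c_j\ne0$, and $w'_j=0$ otherwise. Repeat the following *pass* until there have been $T$ reweightings or at least $4M/r^2$ descents.
>
> 1. Normalize the nonzero vectors among $w$, $w'$, and $(|x_j-c_j|)_j$ to have sum one, and let $p$ be their average.
> 2. Draw $j_1,\dots,j_{r^2}$ independently from $p$, and put $S_i=\{j_1,\dots,j_i\}$. Independently, draw $I$ uniformly from $\{0,\dots,r^2-1\}$.
> 3. Compute $y=Y(S_I)$ and $v_j=\min\{r,\sqrt{2L\Delta_j(y)}/\gamma\}$ for all $j$.
> 4. Let $B$ consist of $S_{r^2}$ and the indices of the $\min\{r,n\}$ largest $s_j(y)$. Compute $z=Y(B)$.
> 5. If $F(x)-F(z)>\Delta$, replace $x$ by the rounding of $z$ (*descent*). Otherwise, if $\sum_jp_jv_j^2\le4$, multiply each $w_j$ by $(1+r)^{v_j/r}$ and each $w'_j$ by $1+v_j^2/r$ (*reweighting*). Otherwise, do nothing (*idle pass*).

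Since $1\le\bar\ell\le4\Lambda$, we have

$$r\ge1,\qquad r^2\le M/32,\qquad |B|\le2r^2\le q.$$

A pass consists of two steps, and $x$ always lies in $\theta\mathbb Z^n$. Besides the subproblems and the products with $A^T$, a pass takes $O(n+q(m+\log n))$ operations.

### 2.1. Convergence analysis.

We begin with two properties of the grid.

**LEMMA 2.1.** (i) *Suppose that $y_j\in\theta\mathbb Z$ and $s_j(y)>0$ for all $j\in U$. Moving each of these components by $\theta$ in its descent direction decreases $F$ by at least $\theta\sum_{j\in U}s_j(y)-|U|^2\gamma\theta/2$.*

(ii) *Rounding $z$ increases $F$ by at most $\frac\gamma2\sum_j\min\{\operatorname{dist}(z_j,\theta\mathbb Z),\theta/4\}$.*

*Proof.* In (i), the one-sided derivative along component $j$ is $-s_j(y)$, and $\psi_j$ is affine on the traversed interval. The claim follows from (2.1).

For (ii), let $z_j$ lie at distances $t$ and $\theta-t$ from its neighbors. Average the two values of $F$ with weights $1-t/\theta$ and $t/\theta$. The affine terms cancel, so this average exceeds the current value by at most $Lt(\theta-t)/2$. Finally, $t(\theta-t)\le\theta\min\{t,\theta-t,\theta/4\}$. ∎

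In particular, the rounding in a descent costs at most $|B|\gamma\theta/8\le\Delta/2$. Hence

$$\text{each descent decreases }F\text{ by more than }r^2\gamma\theta/4. \tag{2.3}$$

**LEMMA 2.2.** *Conditionally on the previous passes, a pass is idle with probability at most $1/2$.*

*Proof.* Let $y^i=Y(S_i)$ and $\phi_i=F(x)-F(y^i)$, and let $v^i$ be the vector $v$ computed from $y^i$. Then

$$0=\phi_0\le\phi_1\le\dots\le\phi_{r^2}\le F(x)-F(z),\qquad \Delta_{j_{i+1}}(y^i)\le\phi_{i+1}-\phi_i.$$

Let $\chi_i$ be the indicator of $\phi_i\le\Delta$, and let $i^*$ be the last $i<r^2$ with $\chi_i=1$. Telescoping over $i<i^*$ gives

$$\sum_{i<r^2}\chi_i\,(v^i_{j_{i+1}})^2=\frac2{\gamma\theta}\sum_{i\le i^*}\min\{\Delta_{j_{i+1}}(y^i),\Delta\}\le\frac{2(\phi_{i^*}+\Delta)}{\gamma\theta}\le2r^2.$$

The index $j_{i+1}$ has law $p$ and is independent of $(\chi_i,v^i)$. Taking expectations and dividing by $r^2$, we obtain

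$$\mathbb E\Big[\chi_I\sum_jp_j(v^I_j)^2\Big]\le2.$$

In an idle pass the quantity in brackets exceeds 4, so Markov's inequality applies. ∎

The next lemma shows that a pass without descent bounds the optimality gap.

**LEMMA 2.3.** *Let $u\in\theta\mathbb Z^n$ and $J=\{j:c_j\neq0\}$. Put $a_j=|u_j-c_j|/\theta$ and $d_j=|x_j-c_j|/\theta$. If $F(x)-F(z)\le\Delta$, then*

$$\frac{F(x)-F(u)}{\gamma\theta}\le\frac{r^2}2+\sum_ja_jv_j+\sum_jd_j\Big(\frac12+v_j^2\Big)+\sum_{j\in J}\min\{v_j^2,ra_j\}. \tag{2.4}$$

*Proof.* We use twice the following fact, for $D\ge0$:

$$P\ge tG-\tfrac L2t^2D^2\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad G\le P+D\sqrt{2LP}. \tag{2.5}$$

This is trivial for $G\le0$. If $0<G\le LD^2$, take $t=G/(LD^2)$. If $G>LD^2$, then $t=1$ gives $G\le P+LD^2/2$ and $LD^2/2\le P$, which imply (2.5).

Put $\rho=r\gamma$, so that $\Delta=\rho^2/(2L)$. Let $P=F(y)-F(z)\in[0,\Delta]$ and

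$$G_j=\nabla_jh(y)(y_j-u_j)+\psi_j(y_j)-\psi_j(u_j).$$

Convexity gives $F(y)-F(u)\le\sum_jG_j$ and $G_j\le s_j(y)|y_j-u_j|$. Moreover, $s_j(y)=0$ for $j\in S_I$, and $y_j=x_j\in\theta\mathbb Z$ for $j\notin S_I$.

Fewer than $r$ indices satisfy $s_j(y)>\rho$. Otherwise, Lemma 2.1(i), applied to the $r$ largest, would give $P>r\theta\rho-r^2\gamma\theta/2=\Delta$. Therefore the set

$$U=\{j:G_j>\rho|y_j-u_j|\}$$

is contained in $B$. Move $y_U$ a fraction $t$ of the way to $u_U$. The resulting point is feasible for the subproblem defining $z$. By (2.1) and convexity, the hypothesis of (2.5) holds with $G=\sum_{j\in U}G_j$ and $D=\|y_U-u_U\|_1$. Thus $G\le P+\rho D$, and

$$F(x)-F(u)\le\Delta+F(y)-P-F(u)\le\Delta+\sum_j\min\{G_j,\rho|y_j-u_j|\}. \tag{2.6}$$

Let $g_j$ be the $j$th term of the last sum divided by $\gamma\theta$. For $j\in S_I$, we have $g_j\le0$. For $j\notin S_I$, put $k_j=|x_j-u_j|/\theta\le a_j+d_j$. We claim that

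$$g_j\le k_jv_j+\min\{v_j^2/2,\ rk_j\}, \tag{2.7}$$

and that the last term can be omitted if $x_j=c_j=0$.

Since $g_j\le rk_j$, both claims are clear when $v_j=r$. Suppose $v_j<r$. By convexity of $\psi_j$, (2.5) applies with $(P,G,D)=(\Delta_j(y),G_j,\theta k_j)$. It gives $g_j\le v_j^2/2+k_jv_j$, which proves (2.7). If $x_j=c_j=0$, then $\Delta_j(y)=s_j(y)^2/(2L)$. Hence $s_j(y)=\gamma v_j$ and $g_j\le k_jv_j$.

If $x_j\ne c_j$, then $d_j\ge1$, so the last term of (2.7) is at most $d_jv_j^2/2$. If $x_j=c_j\ne0$, it is at most $\min\{v_j^2,ra_j\}$. Summing and using $v_j\le(1+v_j^2)/2$ proves (2.4). ∎

**THEOREM 2.4.** *Algorithm 1 has the following properties.*

(i) *Its output satisfies $f(x)+\sigma\|x-c\|_1\le f(c)$ and $\|x\|_0\le\|c\|_0+9M$.*

(ii) *Its expected number of steps is*

$$O\big(\min\{M,\ M/q+M^{1/3}\bar\ell^{2/3}\}\big). \tag{2.8}$$

(iii) *If $V_{\sigma-256\gamma}(c)\le M\gamma\theta$, then $V_\sigma(x)\le M\gamma\theta/8$.*

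*Proof.* By (2.3), $F$ never increases. There are at most $4M/r^2+1$ descents, each changing at most $2r^2$ components. This proves (i).

By Lemma 2.2, the expected number of passes is at most $2(T+4M/r^2+1)$. Since $r_0\ge1$ and $r_0^3\ge M/(128\Lambda)$, we have $\log(2+M/\Lambda)\le11\log(1+r_0)$. The function $r/\log(1+r)$ is increasing, so

$$T=O(r_0\bar\ell)=O(M^{1/3}\bar\ell^{2/3}).$$

Also, $M/r^2\le4M\max\{2/q,r_0^{-2}\}$. Together with $\bar\ell\le M$, these estimates give (ii).

For (iii), the hypothesis says that

$$F(u)\ge F(c)-M\gamma\theta+256\gamma\|u-c\|_1\quad\text{for all }u.$$

By (2.3), there are fewer than $4M/r^2$ descents, so the algorithm performs $T$ reweightings. Moreover, $F(u)\le F(c)$ implies $\|u-c\|_1\le a\theta$, where $a=M/256$.

Let $u$ minimize $F$ over $\theta\mathbb Z^n$. Applying Lemma 2.1(ii) to an unconstrained minimizer yields

$$F(u)\le\min F+a\gamma\theta/2. \tag{2.9}$$

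We apply Lemma 2.3 with this $u$ at every reweighting. Then $\sum_ja_j\le a$ and $\sum_jd_j\le a$.

Index the reweightings by $t=1,\dots,T$. Let $\alpha_t,\alpha'_t,\beta_t$ be the averages of $(v_j^t)^2$ with respect to $w$, $w'$, and $d$ before the update. An average is taken to be zero if its weights vanish. The test in line 5 gives

$$\alpha_t+\alpha'_t+\beta_t\le12. \tag{2.10}$$

We now estimate the three sums in (2.4).

*First sum.* Put $\eta=\ln(1+r)/r$. For $0\le v\le r$, the power series of the exponential gives

$$e^{\eta v}\le1+\eta v+\frac{v^2}{r^2}(e^{\eta r}-1)=1+\eta v+\frac{v^2}r\le1+\eta\Big(\frac12+2v^2\Big).$$

The last inequality uses $v\le(1+v^2)/2$ and $1/r\le3\eta/2$. Comparing a single final weight $w_j$ with $\|w\|_1$, we get

$$\sum_tv_j^t\le\frac{r\Lambda}{\log(1+r)}+\frac T2+2\sum_t\alpha_t\quad\text{for all }j. \tag{2.11}$$

*Second sum.* Its total over $t$ is at most $a(T/2+\sum_t\beta_t)$.

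*Third sum.* Let $W_j$ be the final value of $w'_j$, and put

$$Q=(1+|J|/a)\,2^{2\sum_t\alpha'_t/r}.$$

The $t$th reweighting multiplies $\|w'\|_1$ by $1+\alpha'_t/r\le2^{2\alpha'_t/r}$. Hence $\sum_{j\in J}W_j\le aQ$.

Indices with $a_j=0$ contribute nothing, so let $j\in J$ and $a_j\ge1$. Concavity of the logarithm gives

$$\sum_t\min\{(v_j^t)^2,ra_j\}\le\frac{ra_j\log W_j}{\log(1+a_j)}.$$

Since $\log\xi\le\xi$ for $\xi>0$,

$$\log W_j\le\log(1+a_j)+\log Q+\frac{W_j}{(1+a_j)Q}.$$

As $\log(1+a_j)\ge1$, the contribution of $j$ is at most $r(a_j+a_j\log Q+W_j/Q)$. The total of the third sum is therefore at most

$$ra(2+\log Q)=a\Big(2r+r\log(1+|J|/a)+2\sum_t\alpha'_t\Big). \tag{2.12}$$

Sum (2.4) over $t$, and use (2.10)–(2.12), the definition of $T$, and the monotonicity of $F$. The output $x$ satisfies

$$\frac{F(x)-F(u)}{\gamma\theta}\le\frac{r^2}2+26a.$$

With (2.9), this gives

$$F(x)-\min F\le\Big(\frac1{64}+\frac{26.5}{256}\Big)M\gamma\theta\le\frac{M\gamma\theta}8.$$

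Finally, for every $u'$, the triangle inequality gives $f(x)-f(u')-\sigma\|u'-x\|_1\le F(x)-F(u')$. Hence $V_\sigma(x)\le F(x)-\min F$. ∎

## 3. The homotopy framework.

We first chain the stages together to obtain a small KKT residual. The unknown optimality gap is found by doubling.

> **Algorithm 2.** Residual reduction.
>
> **Inputs:** an objective $f$ of the form (1.1), $\tau>0$, and $c\in\theta_0\mathbb Z^n$, where $\theta_0=\tau/(512L)$.
>
> For $M_0=1,2,4,\dots$, perform the following *cycle*.
>
> 1. Set $x=c$, $\sigma=0$, $\theta=\theta_0$, and $M=M_0$.
> 2. While $M\ge128\Lambda$: increase $\sigma$ by $256L\theta$; replace $x$ by the output of Algorithm 1 with inputs $(\theta,x,\sigma,M)$; halve $\theta$ and $M$.
> 3. At most $M$ times, and as long as $\operatorname{res}(x)>\tau$, move a component attaining $\operatorname{res}(x)$ by $\theta$ in its descent direction for $f$.
> 4. If $\operatorname{res}(x)\le\tau$, return $x$.

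**LEMMA 3.1.** *Let $\kappa_c=1+L(f(c)-f^*)/\tau^2$. Algorithm 2 returns no later than the first cycle with $M_0\ge2^{18}L(f(c)-f^*)/\tau^2$. Its output satisfies*

$$\operatorname{res}(x)\le\tau,\qquad f(x)+\tfrac\tau2\|x-c\|_1\le f(c). \tag{3.1}$$

*Throughout a cycle, $\|x\|_0\le\|c\|_0+19M_0$. The expected number of steps is $O(\kappa_c/q+(\kappa_c\Lambda^2)^{1/3})$.*

*Proof.* At every test of the while loop, $x\in\theta\mathbb Z^n$ and $\sigma+512L\theta=\tau$. If $M_0$ is as stated, then initially $V_\sigma(x)\le ML\theta^2$. Theorem 2.4(iii) preserves this inequality, because $(M/2)L(\theta/2)^2=ML\theta^2/8$.

By Lemma 2.1(i), applied to $f$, each move in line 3 decreases $f$ by more than

$$\theta\tau-L\theta^2/2>\sigma\theta+L\theta^2.$$

If $M$ moves were made, the point at which line 3 starts would have $V_\sigma>ML\theta^2$. Hence fewer moves are made, and the cycle returns.

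Every call of Algorithm 1 has $\sigma\ge\tau/2$, and every move decreases $f$ by at least $\theta\tau/2$. So (3.1) follows from Theorem 2.4(i) and the triangle inequality. The support bound follows from $\sum9M\le18M_0$ and the bound $M_0$ on the number of moves.

In line 3 we have $M<128\Lambda$, and thus $M=O(\ell(M))$. Its cost is therefore also bounded by (2.8), with $\ell(M)$ in place of $\bar\ell$. Using $\bar\ell\le4\Lambda$ and summing the geometric series in $M$ and $M_0$ gives the last assertion. ∎

We apply Algorithm 2 along a decreasing sequence of regularization parameters. Let $\tau_0=\operatorname{res}(0)$. If $\tau_0=0$, then zero is optimal, so we assume $\tau_0=\|A^Tb\|_\infty-\lambda>0$. Put

$$\tau_t=2^{-t}\tau_0,\qquad f_t=f+2\tau_t\|\cdot\|_1.$$

> **Algorithm 3.** Reweighted PBC homotopy method.
>
> Set $x^0=c^0=0$. At *level* $t=1,2,\dots$:
>
> 1. Obtain $c^t$ by rounding $x^{t-1}$ with respect to $f_t$, with mesh $\tau_t/(512L)$.
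> 2. Let $x^t$ be the output of Algorithm 2 with inputs $(f_t,\tau_t,c^t)$.

The algorithm does not use $f^*$, $R$, or any growth constant.

### 3.1. Convergence analysis.

We can now state the main result.

**THEOREM 3.2.** *Let $q\ge2$, and let $\{x^t\}$ be generated by Algorithm 3. For every outcome of the random choices,*

$$\operatorname{res}(x^t)\le3\tau_t,\qquad f(x^t)-f^*\le3\tau_tR. \tag{3.2}$$

*Moreover, the following hold.*

(i) *Let $0<\tau<\tau_0$ and $\kappa\ge\kappa(\tau)$. A point with $\operatorname{res}(x)\le\tau$ and $f(x)-f^*\le\tau R$ is obtained in $O(N(\kappa))$ expected steps. In particular, it is $\tau$-precise.*

(ii) *For $0<\varepsilon<f(0)-f^*$, a point with $f(x)-f^*\le\varepsilon$ is obtained in $O(N(LR^2/\varepsilon))$ expected steps.*

(iii) *Suppose that $\mu>0$ and*

$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}_1(x,X^*)^2\quad\text{whenever }f(x)\le f(0), \tag{3.3}$$

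*where $\operatorname{dist}_1$ is the $l_1$-distance. Then $f(x^t)-f^*\le18\cdot4^{-t}\tau_0^2/\mu$, and each level takes*

$$O\Big(\frac L{q\mu}+\Big(\frac{L\Lambda^2}\mu\Big)^{1/3}\Big)$$

*expected steps.*

Condition (3.3) holds for every problem (1.1) with some $\mu>0$; see, for example, [4].

*Proof.* Zero minimizes $f_0$. By Lemma 3.1, for every $t\ge0$, the function $f_t$ has a subgradient at $x^t$ with $l_\infty$-norm at most $\tau_t$. This gives $\operatorname{res}(x^t)\le3\tau_t$, and for $x^*\in X^*$,

$$f_t(x^t)\le f_t(x^*)+\tau_t(\|x^t\|_1+R).$$

Since $f_{t+1}=f+\tau_t\|\cdot\|_1$, it follows that

$$f_{t+1}(x^t)\le f^*+3\tau_tR. \tag{3.4}$$

This proves (3.2).

Next we bound $D_t=f_t(c^t)-\min f_t$. The point $c^t$ lies on the grid of level $t+1$. Lemma 2.1(ii) and (3.1) therefore give

$$f_{t+1}(c^{t+1})\le f_{t+1}(x^t)+\frac{\tau_{t+1}}{1024}\|x^t-c^t\|_1\le f_{t+1}(x^t)+\frac{f_t(c^t)-f_t(x^t)}{1024}.$$

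As $f_{t+1}\le f_t$, we conclude that $f(x^t)\le f_t(c^t)\le f(0)$ for all $t$. We also obtain

$$D_{t+1}\le f_{t+1}(x^t)-\min f_{t+1}+D_t/1024,\qquad D_0=0. \tag{3.5}$$

Using (3.4) and $\min f_t\ge f^*$, induction yields

$$D_t\le\min\{f(0)-f^*,\ 7\tau_tR\},\qquad\text{so}\qquad LD_t/\tau_t^2\le7\kappa(\tau_t). \tag{3.6}$$

The rounding at level $t+1$ concerns only components changed at level $t$. Carried out in groups of $q$, it at most doubles the number of steps. We omit it from the counts below.

For (i), one coordinate move from zero shows that $f(0)-f^*\ge\tau_0^2/(2L)$. The KKT conditions give $\|A^Tb\|_\infty\le\lambda+LR$. Hence $\kappa(\tau_0)\ge1/2$. Halving the argument of $\kappa(\cdot)$ multiplies its value by a factor between 2 and 4, so $\kappa(\tau_t)\ge1$ for $t\ge1$.

Let $t^*$ be the first level with $3\tau_{t^*}\le\tau$. Then $\tau_{t^*}>\tau/6$, and $\kappa(\tau_t)\le36\cdot2^{t-t^*}\kappa$ for $t\le t^*$. Let $Z$ be the least power of two with $Z\ge2^{27}\kappa$. By Lemma 3.1 and (3.6), every cycle at level $t\le t^*$ has

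$$M_0\le2^{t-t^*}Z. \tag{3.7}$$

Rounding does not enlarge the support. Therefore all centers passed to Algorithm 1 have at most $38Z$ nonzero components.

Consider a call of Algorithm 1, or an execution of line 3 of Algorithm 2, with $M=2^{-k}Z$. The inequality $\log(2+2^k\xi)\le(1+k)\log(2+\xi)$, for $\xi\ge0$, gives $\ell(M)\le(1+k)\ell(Z)$. Hence

$$\bar\ell\le(1+k)\ell(Z)+k+6\le7(1+k)\ell(Z).$$

By (2.8), the expected cost is $O((1+k)2^{-k/3}N(Z))$. By (3.7), this value of $M$ occurs in at most $k+1$ levels, in at most $k+1$ cycles per level, and at most once per cycle. The expected total is thus

$$O\Big(N(Z)\sum_{k\ge0}(1+k)^32^{-k/3}\Big)=O(N(Z))=O(N(\kappa)),$$

where the last equality holds because $\ell$ is decreasing and $\kappa\le Z\le2^{28}\kappa$. This proves (i).

For (ii), convexity gives $f(0)-f^*\le\tau_0R$. Apply (i) with $\tau=\varepsilon/R$ and $\kappa=LR^2/\varepsilon$.

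For (iii), let $d=\operatorname{dist}_1(x^t,X^*)$. Convexity and (3.3) give $\mu d^2/2\le f(x^t)-f^*\le3\tau_td$. Hence $d\le6\tau_t/\mu$, which proves the bound on $f(x^t)-f^*$. It also gives

$$f_{t+1}(x^t)\le f^*+3\tau_td+\tau_t(R+d)\le f^*+\tau_tR+24\tau_t^2/\mu.$$

A minimizer $u$ of $f_{t+1}$ satisfies $f(u)\le f(0)$. With $d'=\operatorname{dist}_1(u,X^*)$,

$$\min f_{t+1}\ge f^*+\tfrac\mu2d'^2+\tau_t(R-d')\ge f^*+\tau_tR-\tau_t^2/(2\mu).$$

Thus (3.5) yields $D_t\le101\tau_t^2/\mu$ by induction. Finally, the same convexity argument at zero gives $\tau_0^2/(2L)\le f(0)-f^*\le2\tau_0^2/\mu$, so $L/\mu\ge1/4$. The cost of a level now follows from Lemma 3.1. ∎

**Remark 3.3 (arbitrary starting points).** The bound (1.3) allows any $x^0$, and Algorithm 2 covers this case too. Let $\theta_0=\tau/(512L)$, let $c$ be $x^0$ rounded toward zero to $\theta_0\mathbb Z^n$, and put $o=x^0-c$. Apply Algorithm 2, starting from $c$, to (1.1) with $b$ replaced by $b-Ao$. This objective is nonnegative, and its value at $c$ is at most $f(x^0)$.

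For the output $x$, the inequality $|x_j+o_j|\ge\theta_0$ implies $\operatorname{sign}(x_j)=\operatorname{sign}(x_j+o_j)$. Hence $x+o$ is a $\max\{\tau,\theta_0\}$-precise solution of the original problem. The expected number of steps is $O(\kappa/q+(\kappa\Lambda^2)^{1/3})$, with $\kappa=1+Lf(x^0)/\tau^2$.

## 4. Lower bounds.

A *$q$-block method* is given $b,\lambda,L,\tau$, and $A^Tb$, and starts at $x^0=0$. At step $k$, it does the following:

1. It selects a set $B_k$ of at most $q$ indices and receives the corresponding columns.
2. It chooses any point $x^k$ supported in $B_1\cup\dots\cup B_k$ and receives $\nabla h(x^k)$.

Memory, computation, and randomization are unrestricted. The cost is the first $k$ for which $x^k$ is $\tau$-precise. Algorithm 3, with its steps numbered consecutively, is a $q$-block method. So is the PBC algorithm of [20] started at zero.

For fixed $\lambda,L,\tau>0$, let $\mathcal P(\kappa)$ be the class of problems (1.1) with $n$ columns and any number of rows such that

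$$\max_j\|A_j\|^2\le L,\qquad L(f(0)-f^*)/\tau^2\le\kappa,\qquad LR/\tau\le\kappa.$$

**THEOREM 4.1.** *Let $q\ge2$ and $\kappa\ge4$.*

(i) *If $n\ge q\kappa$, every $q$-block method has cost at least $\lfloor\kappa/4\rfloor/q$ on some problem in $\mathcal P(\kappa)$.*

(ii) *If $n\ge q\kappa$, every deterministic $q$-block method has cost at least $\lfloor\kappa/4\rfloor$ on some problem in $\mathcal P(\kappa)$.*

(iii) *If $n\ge(q\kappa)^3$, every $q$-block method has expected cost*

$$\Omega\Big(\min\Big\{\kappa,\ \kappa^{1/3}\Big(\frac{\log n}{\log(q\kappa)}\Big)^{2/3}\Big\}\Big)$$

*on some problem in $\mathcal P(\kappa)$.*

*Proof.* We use only the following consequence of (1.2):

$$\|A^T(b-Ax)\|_\infty\le\lambda+\tau. \tag{4.1}$$

The substitution $(A,b,x,L)\mapsto(\xi A,b/\xi,x/\xi^2,\xi^2L)$ preserves (4.1) and $\kappa$. We may therefore take $L=2$.

For (i) and (ii), put $K=\lfloor\kappa/4\rfloor$ and $b=(\lambda+2\tau)(1,\dots,1)^T\in\mathbb R^K$. Let the first $qK$ columns consist of $q$ copies of each unit vector $e_1,\dots,e_K$, in some order. Let the other columns be zero. Then $f(0)-f^*=2K\tau^2$ and $R=2K\tau$, so the problem belongs to $\mathcal P(\kappa)$. Condition (4.1) fails until a copy of every $e_i$ has been selected. This proves (i).

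For a deterministic method, we fix the order during the run. At step $k<K$, assign $e_k$ to the unassigned positions of $B_k$ among the first $qK$. Assign it also to further such positions, to make $q$ copies in all. Every position still unassigned has gradient component $-(\lambda+2\tau)$, whatever its later assignment. The answers are therefore consistent, and no copy of $e_K$ is selected before step $K$. This proves (ii).

For (iii), let

$$d=\min\Big\{\Big\lfloor\frac\kappa4\Big\rfloor,\Big\lfloor\frac{\log n}{\log(q\kappa)}\Big\rfloor-2\Big\},\quad H=\Big\lfloor\Big(\frac\kappa{4d}\Big)^{1/3}\Big\rfloor,\quad K=dH,\quad D=2qK.$$

Then $d,H\ge1$, $4dH^3\le\kappa$, $4\le D\le q\kappa$, and $n\ge D^{d+2}$. Since $K=\Omega((\kappa d^2)^{1/3})$, it suffices to prove the lower bound $K/2$.

*The problem.* Introduce one row for each *type* $(i,a)$, where $1\le i\le H$ and $1\le a\le d$. Number the types $1,\dots,K$ lexicographically. Put $\beta=2\tau H$ and $b_{i,a}=i\lambda+\beta$. The matrix contains $D^{d-a}$ copies of the column

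$$e_{i,a}-e_{i-1,d}\qquad(e_{0,d}:=0),$$

which are said to have type $(i,a)$. There are at most $2HD^{d-1}\le D^d$ typed columns. Each remaining column, called a *filler*, is a unit vector in a row of its own, where $b$ has the entry $\lambda$. The columns are arranged in uniformly random order.

Each $e_{i,a}$ is a sum of $i$ typed columns. Hence there is an $x^*\ge0$ with

$$Ax^*=\beta\sum_{i,a}e_{i,a},\qquad \|x^*\|_1=\beta dH(H+1)/2\le2\tau dH^3.$$

Every component of $A^T(b-Ax^*)$ equals $\lambda$, so $x^*$ is optimal. Also,

$$f(0)-f^*=\tfrac12\|Ax^*\|^2=2\tau^2dH^3.$$

The problem thus belongs to $\mathcal P(\kappa)$.

If no column of the last type has been selected, then $(b-Ax)_{H,d}=H(\lambda+2\tau)$. This number is a sum of $H$ components of $A^T(b-Ax)$, so (4.1) fails.

*The probability of a shortcut.* Fix the random choices of the method. Call step $k$ *regular* if it selects no column of type greater than $k$. Suppose that steps $1,\dots,k-1$ are regular, and that type $k$ is $(i,a)$. Condition on the following data:

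- the position and identity of every column of type less than $k$, and of every filler selected so far;
- the set $U$ of positions occupied by the types $(i,a')$ with $a'\ge a$.

Let $U'$ be the set of remaining positions. For each point $x$ queried so far, $Ax$ vanishes in all rows of type at least $k$ and in the rows of unselected fillers. The gradient components in $U$ therefore share one value, which is determined by the conditioned data. The components in $U'$ all equal $-\lambda$.

Consequently, all orders consistent with these data give the same run up to the choice of $B_k$. The conditional orders within $U$ and within $U'$ are uniform.

A position in $U$ has type greater than $k$ with probability

$$\frac{\sum_{a'>a}D^{d-a'}}{\sum_{a'\ge a}D^{d-a'}}\le\frac1D.$$

Since $|U'|\ge n-D^d-qK\ge D^{d+1}$, a position in $U'$ holds a typed column with probability at most $1/D$. So step $k$ is irregular with conditional probability at most $q/D=1/(2K)$.

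With probability at least $1/2$, the first $K-1$ steps are all regular, and the cost is at least $K$. Averaging over the random choices of the method shows that some fixed order gives expected cost at least $K/2$. ∎

**COROLLARY 4.2.** *Let $2\le q\le\kappa$ and $\log^2n\le\kappa\le n^{1/6}$. The least worst-case expected cost of a $q$-block method on $\mathcal P(\kappa)$ is*

$$\Theta\Big(\frac\kappa q+\kappa^{1/3}\Big(\frac{\log n}{\log\kappa}\Big)^{2/3}\Big),$$

*and Algorithm 3 attains this order.*

*Proof.* The assumptions imply $\kappa\ge4$, $n\ge(q\kappa)^3$, $\log(q\kappa)\le2\log\kappa$, and $\log(2+\kappa/\Lambda)\ge\frac12\log\kappa$. Combine Theorem 3.2(i) with Theorem 4.1(i) and (iii). ∎

## 5. Conclusion.

We have shown that a randomized proximal block coordinate method reaches KKT precision $\tau$ for (1.1) in $O(N(\kappa(\tau)))$ expected steps. In the range of Corollary 4.2, no $q$-block method has a better worst-case order. There, enlarging the blocks gives a proportional speedup until $q$ is of order $(\kappa\log\kappa/\log n)^{2/3}$, regardless of the coherence of $A$. Deterministic $q$-block methods gain no such speedup in the worst case.

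The bounds count exactly solved subproblems and gradient evaluations, not running time. The absolute constants are large, and we report no numerical experiments. We do not claim that the linear rate in Theorem 3.2(iii) is optimal. The proofs use convexity, so they do not cover the $l_{1-2}$ problem also treated in [20].

## REFERENCES

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: Even faster convex and nonconvex SGD*, in Advances in Neural Information Processing Systems 31, 2018.

[2] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: A meta-algorithm and applications*, Theory Comput., 8 (2012), pp. 121–164.

[3] E. Balkanski and Y. Singer, *The adaptive complexity of maximizing a submodular function*, in Proceedings of STOC, 2018.

[4] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471–507.

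[5] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proceedings of STOC, 2011.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[7] J. Diakonikolas and C. Guzmán, *Complementary composite minimization, small gradients in general norms, and applications*, arXiv:2101.11041.

[8] A. Ene and A. Vladu, *Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares*, arXiv:1902.06391.

[9] B. Gärtner and E. Welzl, *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete Comput. Geom., 25 (2001), pp. 569–590.

[10] T. B. Johnson and C. Guestrin, *A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems*, arXiv:1807.08046.

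[11] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, arXiv:1810.06999.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.

[13] G. Lan, Y. Ouyang, and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910.

[15] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[17] J. Nutini, I. Laradji, and M. Schmidt, *Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence*, arXiv:1712.08859.

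[18] Y. Ouyang, *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball*, arXiv:2609.10314.

[19] N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer, and S. Pokutta, *Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization*, arXiv:2609.01122.

[20] G. Wang, X. Wei, B. Yu, and L. Xu, *An efficient proximal block coordinate homotopy method for large-scale sparse least squares problems*, SIAM J. Sci. Comput., 42 (2020), pp. A395–A423.

[21] L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, SIAM J. Optim., 23 (2013), pp. 1062–1091.
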